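\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\ee}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\PS}{\textsc{PSConRL}}

\title{Posterior Sampling in Average-Reward Constrained Reinforcement Learning:\\ A Short Proof and a Correction of the Regret Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Provodin, Kaptein and Pechenizkiy (2024) state that their posterior sampling algorithm \PS{} has Bayesian regret $O(DS\sqrt{AT\log(AT)})$ in every cost component of a constrained Markov decision process with $S$ states, $A$ actions and diameter $D$. The statement cannot be proved as printed: a two-state example refutes it in two independent ways. We give a short, self-contained proof of the statement that their argument addresses, in which regret is a signed sum and the computed policies have bias span at most $D$. The proof needs no feasibility lemma, no exploration lemma, no Slater margin and no burn-in period. Half a page more removes the span condition, at the price of changing how each episode's policy is chosen.
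\end{abstract}

\section{Introduction}

An agent that learns to control a system often has to keep several costs within budget while minimizing another. Constrained Markov decision processes (CMDPs) are the usual model for such tasks \citep{altman}. When the task never ends, each cost is measured by its long-run average. Learning is then delicate in \emph{communicating} CMDPs, where every state can be reached but a given policy may mix slowly or not at all.

For this class, \citet{provodin} proposed the posterior sampling algorithm \PS. Their Theorem 4.1 bounds the Bayesian regret of every cost component by $O(DS\sqrt{AT\log(AT)})$, assuming diameter at most $D$, a Slater margin $\gamma>0$, and $T\ge\Omega((D/\gamma)^4S^2A\log^2(2AT))$. Their proof splits the episodes according to whether the sampled model is feasible. Infeasible samples are treated by a perturbation bound for limiting matrices, a hitting-time lemma and an exploration lemma. Feasible samples are treated by importing the analysis of \citet{ouyang}.

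The printed theorem differs in two respects from what that argument addresses. It takes a positive part at every time step, whereas the argument estimates signed sums. It also relies on the claim that a constrained optimal policy has bias span at most $D$, which does not follow from the assumptions. Each discrepancy alone makes the printed theorem false (Example~\ref{ex}). We therefore prove the two corrected forms in Table~\ref{tab}, both at the full rate.

\begin{table}[t]
\centering\small
\caption{Three forms of the $O(DS\sqrt{AT\log(AT)})$ bound. All assume diameter at most $D$.}
\label{tab}
\begin{tabular}{lllll}
\toprule
Statement & Algorithm & Regret & Other hypotheses & Horizon\\
\midrule
As printed (false) & \PS & stepwise positive part & Slater margin & large $T$\\
Theorem~\ref{thm}(a) & \PS & signed & feasibility, span $\le D$ & $T\ge2$\\
Theorem~\ref{thm}(b) & modified policy step & signed & feasibility & $T\ge2$\\
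\bottomrule
\end{tabular}
\end{table}

\textbf{The main contribution} is a short proof for the unchanged algorithm. A posterior sample has the same marginal law as the true model, so it is feasible almost surely. This one observation replaces the whole analysis of infeasible samples, together with the margin $\gamma$ and the condition on $T$. What remains is a telescoping sum and a counting lemma. These condense the argument of \citet{ouyang}, and we prove them in full. The same two lemmas then give the bound without any span condition for a variant of the algorithm.

Section~\ref{sec:problem} fixes the setting. Section~\ref{sec:alg} gives the algorithms and the counterexample, and Section~\ref{sec:regret} proves the bound. Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:conclusion} concludes. The lemmas are proved in Appendix~\ref{app}.

\section{Problem formulation}\label{sec:problem}

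\subsection{Constrained Markov Decision Processes}

There are $S$ states, $A$ actions, known costs $c_0,\dots,c_m$ with values in $[0,1]$, and thresholds $\tau_1,\dots,\tau_m\in[0,1]$, where $m\ge1$. The task is to minimize the long-run average of $c_0$ while keeping that of each other $c_i$ at most $\tau_i$. We write $z=(s,a)$ and, for a transition kernel $p$, put $pv(z)=\sum_{s'}p(s'|z)v(s')$. The kernel has \emph{diameter at most $D$} if, for all $s\ne s'$, some stationary policy leads from $s$ to $s'$ in at most $D$ expected steps. Throughout, $D\ge1$, logarithms are natural, and ties are broken by fixed measurable rules.

\paragraph{The linear program.} Over probability vectors $\mu$ on state-action pairs, consider
\begin{equation}\label{lp}
\min_\mu\ \mu\cdot c_0\quad\text{s.t.}\quad \mu\cdot c_i\le\tau_i\ \ (i\ge1),\qquad \sum_a\mu(s,a)=\sum_z\mu(z)p(s|z)\ \ \text{for all }s.
\end{equation}
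If it is feasible, let $\mu_p$ be the selected solution. Let $\pi_p(a|s)\propto\mu_p(s,a)$ be the associated policy, extended by any fixed rule to states of zero mass. Define the \emph{targets}
\[
b_0(p)=\mu_p\cdot c_0,\qquad b_i(p)=\tau_i\quad(i\ge1).
\]
Then $\mu_p\cdot c_i\le b_i(p)$ and $b_i(p)\in[0,1]$ for all $i$. The last constraint in \eqref{lp} says that
\begin{equation}\label{balance}
\sum_{s,a}\mu_p(s,a)\,\big[pv(s,a)-v(s)\big]=0\qquad\text{for every function }v.
\end{equation}
The long-run state-action frequencies of any stationary policy that meets the constraints are feasible for \eqref{lp}. Hence $b_0(p)$ is at most the optimal constrained loss.

\subsection{The reinforcement learning problem}

The true kernel $p_*$ is drawn from a known prior $f_1$, and the agent generates pairs $z_t=(s_t,a_t)$ from a fixed initial state. Its Bayesian regret is
\[
BR(T;c_i)=\ee\sum_{t=1}^T\big(c_i(z_t)-b_i(p_*)\big),\qquad i=0,\dots,m.
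\]
\citet{provodin} compare $c_0$ with the optimal constrained loss. That can only decrease the regret, so our upper bounds cover their benchmark. Their printed quantity $BR_+$ also replaces each summand by its positive part.

\subsection{Assumptions}

\begin{assumption}\label{a:diam}
Almost surely, $p_*$ has diameter at most $D$.
\end{assumption}

\begin{assumption}\label{a:feas}
Almost surely, program \eqref{lp} is feasible for $p_*$.
\end{assumption}

The first is Assumption 2.1 of \citet{provodin}. The second follows from their Assumption 2.2, which gives $p_*$ a policy meeting every constraint with margin $\gamma$. Since $p_*$ is random, that assumption has to be read as an almost sure one. Indeed, if $p_*$ were infeasible with positive probability, the optimal loss, and with it the Bayesian regret, would be undefined. Priors that charge infeasible models, such as the one in their Example 3.2, lie outside both their theorem and ours.

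The next condition is used only for \PS{} itself.

\begin{assumption}\label{a:span}
For $f_1$-almost every $p$ and each $i=0,\dots,m$, the policy $\pi_p$ has state-independent loss and bias span at most $D$. That is, there are a number $g_i$ and a function $v_i$ with values in $[0,D]$ such that
\begin{equation}\label{poisson}
g_i+v_i(s)=\sum_a\pi_p(a|s)\big[c_i(s,a)+pv_i(s,a)\big]\qquad\text{for all }s.
\end{equation}
\end{assumption}

\citet[Section 2.1]{provodin} assert this property of optimal policies as a fact, citing results on unconstrained MDPs. They apply it to $\pi_p$ and to every cost component in their Lemmas A.2 and A.3.

\section{Learning algorithms for constrained reinforcement learning}\label{sec:alg}

\subsection{Algorithm description}

Let $f_t$ be the posterior at time $t$, and let $N_t(z)$ count the visits to $z$ before time $t$. Episode $k$ starts at time $t_k$, has length $T_k=t_{k+1}-t_k$, and follows one stationary policy $\pi_k$. With $t_1=1$, $T_0=1$ and $L_k=T_{k-1}+1$,
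\begin{equation}\label{stop}
t_{k+1}=\min\big\{t>t_k:\ t=t_k+L_k\ \text{ or }\ N_t(z)>2N_{t_k}(z)\text{ for some }z\big\}.
\end{equation}
This is the rule of \citet{ouyang}, which \citet{provodin} adopt (their pseudocode prints the continuation test as the stopping test).

\paragraph{\PS.} Draw $p_k\sim f_{t_k}$. If \eqref{lp} is feasible for $p_k$, take $\pi_k=\pi_{p_k}$. Otherwise explore, by heading for a least visited state.

\paragraph{The rehearsed variant.} This is needed only for Theorem~\ref{thm}(b). For a probability vector $\lambda$ on $\{0,\dots,m\}$, put $c_\lambda=\sum_i\lambda_ic_i$. For every kernel $q$ of finite diameter, the unconstrained optimality equation
\begin{equation}\label{opt}
g+v(s)=\min_a\big\{c_\lambda(s,a)+qv(s,a)\big\}\qquad\text{for all }s
\end{equation}
has a solution with $g\in[0,1]$ \citep[Chapters 8--9]{puterman}. Let $\pi_{q,\lambda}$ choose a minimizing action in each state.

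Before episode $k$, the agent chooses $\lambda$ by simulation. It sets $\eta=L_k^{-2}$ and $M=\lceil2L_k^2\log(m+1)\rceil$, and does the following for $j=1,\dots,M$.
\begin{enumerate}
\item Set $\lambda^j_i\propto\exp\big(\eta\sum_{l<j}Y^l_i\big)$, and draw $q,q'$ independently from $f_{t_k}$.
\item Simulate the coming episode from the current state and counts, with policy $\pi_{q,\lambda^j}$, transitions $q'$ and stopping rule \eqref{stop}.
\item For each $i$, let $Y^j_i$ be the sum of $c_i(z)-b_i(q)$ over the simulated steps.
\end{enumerate}
It then takes $\lambda_k=\lambda^J$ for an independent uniform index $J$, draws a fresh $p_k\sim f_{t_k}$, and plays $\pi_k=\pi_{p_k,\lambda_k}$. Simulated steps change neither the real counts nor the posterior.

\begin{remark}
Neither algorithm is given $T$, $D$ or $\gamma$. The variant needs more computation than \PS, but only polynomially many posterior draws, simulated steps and unconstrained MDP solutions.
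\end{remark}

\subsection{Importance of the two corrections}

\begin{example}\label{ex}
Take states $\{0,1\}$, initial state $1$, and two actions. The action \emph{move} always changes the state, and \emph{stay} changes it with probability $\varepsilon\in(0,1/4]$. Let $c_0=1$ for \emph{move} and $c_0=0$ for \emph{stay}. Let $c_1(s,a)=s$ and $\tau_1=1/2$. The prior is the point mass at this model.

The diameter is $1$. Staying at $0$ and moving at $1$ gives an irreducible aperiodic chain with average $c_1$-cost $\varepsilon/(1+\varepsilon)\le1/4$. So both assumptions of \citet{provodin} hold, with $\gamma=1/4$. The unique solution of \eqref{lp} puts mass $1/2$ on each pair $(s,\emph{stay})$. Thus \PS{} always stays, and the bias span of this policy for $c_1$ is $1/(2\varepsilon)$.

\emph{(i) No algorithm satisfies the bound on $BR_+$.} Let $\varepsilon=1/4$, so that even Assumption~\ref{a:span} holds with $D=2$. Under either action, state $0$ is followed by state $1$ with probability at least $1/4$. Each visit to state $1$ contributes $(c_1-\tau_1)_+=1/2$. Hence $BR_+(T;c_1)\ge\lfloor T/2\rfloor/8$.

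\emph{(ii) Without the span condition, \PS{} also violates the signed bound.} Given $T$, let $\varepsilon=1/(4T)$. Then
\[
BR(T;c_1)=\sum_{t=1}^T\tfrac12(1-2\varepsilon)^{t-1}\ge\tfrac T2(1-2\varepsilon T)=\tfrac T4 .
\]
Here $T$ is arbitrarily large, while $S=A=2$, $D=1$ and $\gamma=1/4$ are fixed.
\end{example}

So the stepwise positive part must go, and after that one must either add a hypothesis or change the algorithm. The two parts of the next theorem take these two routes.

\section{Regret bound}\label{sec:regret}

\begin{theorem}\label{thm}
Let Assumptions~\ref{a:diam} and~\ref{a:feas} hold. Suppose that the agent runs either
\begin{enumerate}
\item[(a)] \PS, and Assumption~\ref{a:span} holds; or
\item[(b)] the rehearsed variant.
\end{enumerate}
Then, for all $T\ge2$ and $i=0,\dots,m$,
\[
BR(T;c_i)\le40\,DS\sqrt{AT\log(AT)}.
\]
\end{theorem}

\subsection{Key lemmas}

Let $\cH_k$ be everything the agent has observed or drawn up to its arrival in $s_{t_k}$. The agent's own draws carry no further information about $p_*$, so in both algorithms
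\begin{equation}\label{ps}
\text{given $\cH_k$, the kernels $p_k$ and $p_*$ are independent with the same law $f_{t_k}$.}
\end{equation}
In particular $p_k$ has marginal law $f_1$. Therefore \emph{every almost sure assumption on $p_*$ holds for every $p_k$}. All samples are feasible, and \PS{} almost surely never enters its exploration branch.

Let $K\le T$ be the number of episodes begun by time $T$. Both $L_k$ and the event $\{k\le K\}$ are determined by $\cH_k$. We let episode $K$ run to its end, at time $T'=t_{K+1}-1$. Since $T_k\le k+1$,
\begin{equation}\label{over}
T\le T'\le T+K\le2T.
\end{equation}
Write $\sum_{t\in k}$ for a sum over the steps of episode $k$, and let $\TV(\nu,\nu')=\max_U(\nu(U)-\nu'(U))$ be the total variation distance. For $t$ in episode $k$, put
\[
e_t=\TV\big(p_k(\cdot|z_t),p_*(\cdot|z_t)\big),\qquad \Delta_k=\sum_{t\in k}e_t,\qquad X_{k,i}=\sum_{t\in k}\big(c_i(z_t)-b_i(p_k)\big).
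\]
Finally, let $B=S\sqrt{AT\log(AT)}$.

\begin{lemma}[Episode lemma]\label{l:episode}
Let a cost $c$, a number $b$ and a function $v$ with values in $[0,D]$ be fixed before the first action of episode $k$, with $c$ and $b$ in $[0,1]$. Suppose that
\begin{equation}\label{cert}
\sum_a\pi_k(a|s)\big[c(s,a)+p_kv(s,a)\big]\le b+v(s)\qquad\text{for all }s.
\end{equation}
Then $\ee\big[\sum_{t\in k}(c(z_t)-b)\,\big|\,\cH_k\big]\le D+D\,\ee[\Delta_k\,|\,\cH_k]$.
\end{lemma}

\begin{lemma}[Counting lemma]\label{l:count}
For both algorithms, $K\le5B$ and $\ee\sum_{k\le K}\Delta_k\le20B$.
\end{lemma}

These two lemmas suffice for \PS. The variant needs one more.

\begin{lemma}[Rehearsal lemma]\label{l:rehearse}
In the rehearsed variant, \eqref{cert} holds with $c=c_{\lambda_k}$, $b=\lambda_k\cdot b(p_k)$ and some $v$ with values in $[0,D]$. Moreover, $\ee[X_{k,i}\,|\,\cH_k]\le1+\ee[\lambda_k\cdot X_k\,|\,\cH_k]$ for every $i$.
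\end{lemma}

\subsection{Proof of Theorem~\ref{thm}}

Fix $i$. We first show that
\begin{equation}\label{one}
\ee[X_{k,i}\,|\,\cH_k]\le1+D+D\,\ee[\Delta_k\,|\,\cH_k].
\end{equation}
In case (a), almost surely $\pi_k=\pi_{p_k}$ and \eqref{poisson} holds for $p=p_k$. Averaging \eqref{poisson} under $\mu_{p_k}$ and using \eqref{balance} gives $g_i=\mu_{p_k}\cdot c_i\le b_i(p_k)$. So Lemma~\ref{l:episode} applies with $c=c_i$ and $b=b_i(p_k)$, and \eqref{one} follows. In case (b), combine Lemmas~\ref{l:episode} and~\ref{l:rehearse}.

Now put $d_k=b_i(p_k)-b_i(p_*)\in[-1,1]$. The numbers $L_k-T_k$, for $k\le K$, are nonnegative and sum to $K+T_0-T_K\le K$. Together with \eqref{over}, this gives
\[
\sum_{t=1}^T\big(c_i(z_t)-b_i(p_*)\big)\ \le\ K+\sum_{k\le K}(X_{k,i}+T_kd_k)\ \le\ 2K+\sum_{k\le K}(X_{k,i}+L_kd_k).
\]
Take expectations, conditioning the $k$th term on $\cH_k$. By \eqref{ps}, $\ee[L_kd_k\,|\,\cH_k]=0$. By \eqref{one} and Lemma~\ref{l:count},
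\[
BR(T;c_i)\le(D+3)\,\ee K+D\,\ee\sum_{k\le K}\Delta_k\le5(D+3)B+20DB\le40DB.
\]
This proves the theorem.\qed

\section{Related work}\label{sec:related}

The closest work is \citet{provodin}, to whom the algorithm and the form of the bound are due. We know of no other proof of their bound. The episode count and the replacement of $T_k$ by $L_k$ come from \citet{ouyang}. Lemmas~\ref{l:episode} and~\ref{l:count} are compact versions of steps in that paper, which builds on the confidence sets of \citet{jaksch} and on the use of \eqref{ps} by \citet{osband}. The simplification in part (a) lies in showing that the constrained problem needs nothing beyond these steps.

The issues behind our corrections have been seen in other settings. The diameter bounds the optimal bias span of an unconstrained MDP \citep{bartlett,jaksch}, but \citet{chen} point out that the argument breaks down under constraints. An optimal stationary policy need not even exist; see \citet{ross} and \citet{yubaek}. For constrained bandits, \citet{odonoghue} use almost sure feasibility to make the Bayesian regret well defined, and \citet{stradi} remark that stepwise positive parts of realized costs grow linearly.

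Among frequentist results for weakly communicating CMDPs, \citet{chen} obtain $\tilde O(T^{2/3})$ regret efficiently and $\tilde O(\sqrt T)$ inefficiently. \citet{yubae} obtain $\tilde O(\sqrt T)$ efficiently and with high probability, by state augmentation. Their bound scales with $S^2A$, and their algorithm is given $T$, $\gamma$ and the bias spans of an optimal policy, so it does not yield Theorem~\ref{thm}.

The rehearsals use the multiplicative weights method for zero-sum games \citep{freund}. Playing an online learner against a planner for scalar costs is an established way to handle several objectives \citep{syed,le,miryoosefi}. \citet{kalagarla} combine posterior sampling with a Lagrange multiplier updated across real episodes. Our variant plays the game on episodes simulated from the posterior, where the learner's iterations incur no real cost.

\section{Conclusion}\label{sec:conclusion}

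The regret theorem for \PS{} is false as printed. With signed regret and the span property on which its proof relies, it holds for every $T\ge2$, by an argument that never has to consider an infeasible sample. Without that property \PS{} can fail, but a change to its policy step recovers the same bound for every prior on feasible CMDPs of diameter at most $D$. Both guarantees hold in expectation, and we make no frequentist or high-probability claim.

\appendix
\section{Omitted details for Section~\ref{sec:regret}}\label{app}

We use two inequalities of \citet{hoeffding}. The mean of $n$ independent $[0,1]$-valued variables exceeds its expectation by $x>0$ with probability at most $e^{-2nx^2}$. If $|Y|\le L$, then $\log\ee e^{\eta Y}\le\eta\,\ee Y+\eta^2L^2/2$.

\subsection{Proof of the Episode lemma (Lemma~\ref{l:episode})}

For a step $t$ of episode $k$, let $\ee_t$ be the expectation given $p_*$ and everything that precedes the draw of $a_t$. Since $0\le v\le D$, we have $p_*v(z_t)\le p_kv(z_t)+De_t$. Hence, by \eqref{cert},
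\[
\ee_t\big[c(z_t)-b+v(s_{t+1})-v(s_t)-De_t\big]\le\ee_t\big[c(z_t)+p_kv(z_t)\big]-b-v(s_t)\le0.
\]
Whether step $t$ belongs to the episode is known before $a_t$ is drawn, and the episode has at most $L_k$ steps. We may therefore sum over the episode and take expectations given $\cH_k$. The terms in $v$ telescope to $v(s_{t_{k+1}})-v(s_{t_k})\ge-D$, which gives the claim.\qed

\subsection{Proof of the Counting lemma (Lemma~\ref{l:count})}

\paragraph{Number of episodes.} An episode with $T_k<L_k$ at least doubles $N_t(z)+1$ for some $z$. Cut the list $1,\dots,K$ just before each such episode. By \eqref{over}, this leaves $R\le1+SA\log_2(2T+1)\le6SA\log T$ runs. Within a run, the lengths increase by one from each episode to the next, so a run of $r$ episodes takes at least $r^2/2$ steps. By Cauchy--Schwarz,
\[
K^2\le R\sum_{\text{runs}}r^2\le2RT'\le24\,SAT\log T\le25B^2.
\]

\paragraph{Sampling error.} Let $\beta=2\sqrt{S\log(AT)}\ge1$ and $n_k(z)=N_{t_k}(z)+1$. Let $\hat p_k(\cdot|z)$ be the empirical transition law at time $t_k$, chosen arbitrarily if $z$ is unvisited. The set
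\[
\mathcal C_k=\Big\{q:\ \TV\big(\hat p_k(\cdot|z),q(\cdot|z)\big)\le\beta/\sqrt{n_k(z)}\ \text{ for all }z\Big\}
\]
is determined by $\cH_k$, and unvisited pairs impose no restriction on it.

Given $p_*$, generate the successive transitions out of each $z$ in advance, as an i.i.d.\ sequence. Among the first $n\ge1$ of them, the frequency of a set $U$ exceeds $p_*(U|z)$ by $\beta/\sqrt{n+1}$ with probability at most $e^{-\beta^2}$. A union bound over $z$, $U$ and $n<T$, with $2\le AT$, gives
\[
\prob(k\le K,\ p_*\notin\mathcal C_k)\le SAT\,2^S(AT)^{-4S}\le S/T^2 .
\]
By \eqref{ps}, the same bound holds for $p_k$. So, outside an event of probability at most $2S/T$, both $p_*$ and $p_k$ lie in $\mathcal C_k$ for all $k\le K$. Since always $\sum_{k\le K}\Delta_k\le2T$, this exceptional event contributes at most $4S\le4B$ to the expectation.

Outside it, suppose that step $t$ of episode $k$ is the $j$th visit to $z$. Rule \eqref{stop} gives $j=N_t(z)+1\le2n_k(z)$, so $e_t\le2\beta/\sqrt{n_k(z)}\le2\beta\sqrt{2/j}$. Using $\sum_{j\le n}j^{-1/2}\le2\sqrt n$ and Cauchy--Schwarz,
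\[
\sum_{k\le K}\Delta_k\le4\sqrt2\,\beta\sum_z\sqrt{N_{T'+1}(z)}\le4\sqrt2\,\beta\sqrt{2SAT}=16B.
\]
The two contributions add up to $20B$.\qed

\subsection{Proof of the Rehearsal lemma (Lemma~\ref{l:rehearse})}

\paragraph{Inequality \eqref{cert}.} Let $(g,v)$ be the solution of \eqref{opt} that defines $\pi_k$, with $q=p_k$ and $\lambda=\lambda_k$. Then
\[
g+v(s)\le c_\lambda(s,a)+qv(s,a)\qquad\text{for all }(s,a),
\]
with equality at the actions of $\pi_k$. Averaging under $\mu_q$ and using \eqref{balance} gives $g\le\mu_q\cdot c_\lambda\le\lambda\cdot b(q)$, which proves \eqref{cert}. The display also gives $v(s)\le1+qv(s,a)$ for every action. Follow a policy that leads from $s$ to $s'$ under $q$ in at most $D$ expected steps. Optional stopping yields $v(s)\le D+v(s')$. After subtracting its minimum, $v$ therefore takes values in $[0,D]$.

\paragraph{Comparison of the components.} Let $W_j=\sum_i\exp(\eta\sum_{l\le j}Y^l_i)$, so that $W_0=m+1$. Since $|Y^j_i|\le L_k$ and $\eta L_k^2=1$, Hoeffding's second inequality gives
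\[
\log\frac{W_j}{W_{j-1}}=\log\sum_i\lambda^j_ie^{\eta Y^j_i}\le\eta\,\lambda^j\cdot Y^j+\frac\eta2 .
\]
Sum over $j$, use $\log W_M\ge\eta\sum_jY^j_i$, and divide by $\eta M\ge2\log(m+1)$. For every $i$ we get
\begin{equation}\label{hedge}
\frac1M\sum_{j=1}^MY^j_i\le1+\frac1M\sum_{j=1}^M\lambda^j\cdot Y^j .
\end{equation}
Given $\cH_k$, the pair $(p_k,p_*)$ consists of two independent posterior draws and is independent of the rehearsals. Thus $X_k$ arises from $\lambda_k$ by the same random mechanism that produces $Y^j$ from $\lambda^j$, with $(p_k,p_*)$ in place of $(q,q')$. Hence $(\lambda_k,X_k)$ and $(\lambda^J,Y^J)$ have the same law given $\cH_k$. Taking conditional expectations in \eqref{hedge} gives $\ee[X_{k,i}\,|\,\cH_k]\le1+\ee[\lambda_k\cdot X_k\,|\,\cH_k]$.\qed

\end{document}
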